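# Are Coordinates a Necessity for the Concentration of Graph Convolutions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) can succeed on graphs whose edges mostly join different classes. Ma, Liu, Shah and Tang explain this by showing that a node's embedding concentrates around a point determined by its label. Their proof applies Hoeffding's inequality to each feature coordinate and takes a union bound. We give a short proof that treats the embedding as a single vector and quotes no probability inequality beyond Markov's. It keeps their exponent and lowers their prefactor from twice the feature dimension to 2. We also derive their degree threshold for Gaussian features, for any number of classes, from one coupling.

## 1 Introduction

A GCN (Kipf and Welling, 2017) represents a node by averaging its neighbors' features. This is natural under homophily, where neighbors tend to share a label, and it was often considered harmful under heterophily (Zhu et al., 2020). Ma et al. (2022) showed that averaging produces consistent embeddings whenever nodes with the same label draw their neighbors from the same distribution. Their main result, Theorem 1 of their paper, is an exponential tail bound to this effect.

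For a single feature, that bound is exactly the two-sided inequality of Hoeffding (1963) for i.i.d. variables. The original proof quotes this case and reduces the general case to it. Written out in full, it has two stages: a proof of the scalar inequality, and a passage from scalars to vectors.

**Present work.** We show that one stage is enough. The function $F(\mathbf v)=\cosh\|\mathbf v\|$, which we take from Pinelis (1994), is large whenever $\mathbf v$ is large in any direction. Pinelis's bound is stated for centered summands. Centering can nearly double their norms, which costs a factor of four in the exponent. Our observation is that $F$ is *log-convex*, and that this makes a bound on the centered summands unnecessary. The familiar second-derivative proof of the scalar inequality then works directly on vectors, with the same constant.

**Our contributions.** (1) We prove the main theorem of Ma et al. from one short lemma and Markov's inequality, and obtain a stronger bound. (2) We prove their second theorem, on when averaging helps classification, without computing a Gaussian probability. (3) We show that the exponent in the first result is optimal, and that the second result needs the Gaussian approximation under which it was derived.

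## 2 Preliminaries

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a graph. Node $i$ has a label $y_i\in\mathcal C$, a feature vector $\mathbf x_i\in\mathbb R^l$ and a neighborhood $\mathcal N(i)$. We study one node $i$, and treat its label and its degree $d=\deg(i)\ge1$ as fixed. Before activation, one GCN operation returns

$$
\mathbf h_i=\frac1d\sum_{j\in\mathcal N(i)}\mathbf W\mathbf x_j ,
$$

where $\mathbf W\neq\mathbf 0$ is a fixed matrix with largest singular value $\rho(\mathbf W)$. All vector norms are Euclidean.

## 3 Graph Convolutions under Heterophily

### 3.1 How close is an embedding to the center of its class?

**Assumptions on Graphs.** The model of Ma et al. assigns to each class $c$ a feature distribution $\mathcal F_c$ and a distribution $\mathcal D_c$ on labels. It makes four assumptions:

1. A node with label $c$ draws its features from $\mathcal F_c$.
2. The coordinates of such a draw are independent.
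3. Every feature entry lies in $[-B,B]$, where $B>0$.
4. The $d$ neighbors of $i$ draw their labels independently from $\mathcal D_{y_i}$.

As in their proof, different nodes make independent draws. The vectors $\mathbf x_j$, $j\in\mathcal N(i)$, are therefore i.i.d., each obtained by sampling $c\sim\mathcal D_{y_i}$ and then $\mathbf x\sim\mathcal F_c$. We will not need Assumption 2.

**Theorem 1.** *Under Assumptions 1, 3 and 4,*

$$
\mathbb E[\mathbf h_i]=\mathbf W\,\mathbb E_{c\sim\mathcal D_{y_i},\,\mathbf x\sim\mathcal F_c}[\mathbf x]. \tag{1}
$$

*Let $R>0$ satisfy $\|\mathbf W\mathbf x_j\|\le R$ almost surely for all $j\in\mathcal N(i)$. Then, for every $t>0$,*

$$
\mathbb P\big(\|\mathbf h_i-\mathbb E[\mathbf h_i]\|\ge t\big)\le 2\exp\Big(-\frac{d\,t^2}{2R^2}\Big). \tag{2}
$$

*The choice $R=\rho(\mathbf W)B\sqrt l$ is always allowed, and gives*

$$
\mathbb P\big(\|\mathbf h_i-\mathbb E[\mathbf h_i]\|\ge t\big)\le 2\exp\Big(-\frac{\deg(i)\,t^2}{2\rho^2(\mathbf W)B^2l}\Big). \tag{3}
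$$

Appendix A contains the complete proof. Theorem 1 of Ma et al. consists of (1), and of (3) with prefactor $2l$ in place of $2$. It therefore follows for all values of the parameters. The proof rests on the following principle.

**Observation 1 (Replacing a vector by its mean).** In the expectation $\mathbb E\cosh\|\mathbf u+\boldsymbol\xi\|$, a random vector $\boldsymbol\xi$ of norm at most $r$ can be replaced by its mean at the cost of a factor $e^{r^2/2}$.

Once all $d$ neighbors have been replaced in this way, the deviation is zero and only the $d$ factors remain.

### 3.2 Analysis based on the CSBM with any number of classes

**The model.** In the contextual stochastic block model (CSBM; Deshpande et al., 2018), two nodes are joined with probability $p$ if their labels agree and $q$ otherwise. Take $K\ge2$ classes of equal size, distinct feature means $\boldsymbol\mu_1,\dots,\boldsymbol\mu_K$, $p\ne q$ and $\mathbf W=\mathbf I$. Put

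$$
\boldsymbol\nu_c=\frac{p\boldsymbol\mu_c+q\sum_{k\ne c}\boldsymbol\mu_k}{p+(K-1)q},\qquad \theta=\frac{p-q}{p+(K-1)q}.
$$

Ma et al. work with the following laws for a node of class $c$:

$$
\mathbf x_i\sim N(\boldsymbol\mu_c,\mathbf I),\qquad \mathbf h_i\sim N(\boldsymbol\nu_c,\mathbf I/d). \tag{4}
$$

Here $\mathbf I/d$ is the covariance, whereas they display the standard deviation. The second law is an approximation, in which the class proportions among the neighbors are fixed at their nominal values.

**Linear separability.** We classify $\mathbf x_i$ by the nearest $\boldsymbol\mu_k$ and $\mathbf h_i$ by the nearest $\boldsymbol\nu_k$, counting ties as errors. For $K=2$, both rules have the boundary $\mathcal P$ used by Ma et al., the perpendicular bisector of $\boldsymbol\mu_1$ and $\boldsymbol\mu_2$. When $p<q$, its two sides exchange labels after aggregation. Their statement must be read with this exchange, since otherwise the error on $\mathbf h_i$ exceeds $1/2$.

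**Theorem 2.** *Under (4), the probability of misclassifying $\mathbf h_i$ is strictly smaller than that of misclassifying $\mathbf x_i$ if and only if*

$$
\deg(i)>\frac1{\theta^2}=\frac{(p+(K-1)q)^2}{(p-q)^2}.
$$

The proof is in Appendix B. The "if" direction for $K=2$ is Theorem 2 of Ma et al. For $K>2$ they sketch a rescaling argument, assuming equidistant means. Our coupling develops their rescaling and needs no such assumption.

## 4 Revisiting the Original Analysis

### 4.1 What has been simplified?

The original proof is already brief if Hoeffding's inequality is granted. That inequality is the case $l=1$ of the theorem, however, so we compare the two arguments with everything proved.

| Step | Coordinatewise proof | Appendix A |
|---|---|---|
| Bound one summand | Hoeffding's lemma | Lemma 1 |
| Bound the sum | Independence and Markov's inequality | The same |
| Combine upper and lower tails | Union bound | Not needed |
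| Pass from coordinates to the norm | Pigeonhole and a second union bound | Not needed |
| Account for $\mathbf W$ | Inclusion of tail events | Choice of $R$ |

Lemma 1 is proved by the same computation as the scalar lemma, together with two elementary facts about $F$. In return, the reduction to scalars disappears, and so does the prefactor $l$ that it produces.

### 4.2 Can the statements be strengthened?

**The exponent in Theorem 1 is optimal.** Take $\mathbf W=\mathbf I$ and two classes with deterministic features $\pm B(1,\dots,1)$, equally likely as neighbors. All four assumptions hold. With $R=B\sqrt l$, the deviation $\|\mathbf h_i-\mathbb E[\mathbf h_i]\|$ is $R$ times the absolute value of an average of $d$ fair signs.

Set $t=sR/\sqrt d$ and let $d\to\infty$. By the central limit theorem, the left side of (2) tends to $\mathbb P(|N(0,1)|\ge s)$, which is $e^{-(1+o(1))s^2/2}$ for large $s$. So the constant $1/2$ cannot be raised, even if the prefactor may depend on $l$.

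**Theorem 2 needs the approximation (4).** In the exact CSBM, the random composition of the neighborhood is a further source of error.

**Proposition 1.** *Consider the exact two-class CSBM without self-loops. Fix $p,q\in(0,1)$, $d\ge1$ and class sizes larger than $d$, and condition on $\deg(i)=d$. If $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|$ is large enough, then either labeling of the sides of $\mathcal P$ errs more often on $\mathbf h_i$ than the nearest-mean rule does on $\mathbf x_i$.*

The proof is in Appendix C. It follows that no degree threshold depending only on $p$ and $q$ is valid in the exact model.

## 5 Related Work

The concentration analysis of Ma et al. was adapted to contrastive learning by H. Wang et al. (2022, Lemma 1), and to distances between classes by Luan et al. (2023, Theorem 2). Both keep a prefactor proportional to the dimension. Baranwal et al. (2021) studied linear separability after convolution in the CSBM. J. Wang et al. (2024) gave asymptotic formulas for pairwise separability with several classes. The reversal of the class signal for $p<q$ is known; see, for example, Weiss (2026).

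Dimension-free inequalities for vectors are classical (Pinelis and Sakhanenko, 1985; Kallenberg and Sztencel, 1991). The closest work is Pinelis (1994, Section 3), from which we take the function $F$, its second-derivative bound and the treatment of one summand at a time. His Theorem 3.5, applied to centered summands of norm at most $2R$, gives (2) with $8R^2$ in place of $2R^2$. The bounded-differences argument, as used by Bach (2009, Proposition 12), gives $\exp(-d(t-R/\sqrt d)_+^2/(2R^2))$. Neither bound implies that of Ma et al. when $t\sqrt d/R$ is large. Recent arguments for centered summands include those of Juškevičius and Šileikis (2026), by affine majorants, and Nguyen-Cung and Nguyen (2026, Appendix B.1), by the Hessian of $F$.

Bounding the second derivative of a logarithm is the textbook proof of Hoeffding's lemma (Rigollet and Hütter, 2023, Lemma 1.8). What we add is the use of log-convexity to carry that proof over to $F$ with uncentered vectors. We do not know an earlier source for this step.

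## 6 Conclusion

The concentration of GCN embeddings can be proved without looking at individual features. Replacing each neighbor by its mean inside $\cosh\|\cdot\|$ gives the theorem of Ma et al. with the optimal exponent and prefactor 2. Their degree threshold follows from a coupling for any number of classes, within their Gaussian approximation. Like the original analysis, ours covers one linear aggregation step with fixed weights and independently sampled neighbors.

## A Proof of Theorem 1

The function $F(\mathbf v)=\cosh\|\mathbf v\|$ is smooth, being an everywhere convergent power series in $\|\mathbf v\|^2$. We use two of its properties.

- **(a)** $\log F$ is convex, because the norm is convex and $\log\cosh$ is convex and increasing on $[0,\infty)$.
- **(b)** $\nabla^2F\preceq F\,\mathbf I$. At radius $a>0$, the Hessian has eigenvalue $\cosh a$ in the radial direction and $(\sinh a)/a\le\cosh a$ in the orthogonal directions. At the origin it equals $\mathbf I$.

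**Lemma 1.** *If $\|\boldsymbol\xi\|\le r$ almost surely, then for every fixed vector $\mathbf u$,*

$$
\mathbb E\,F(\mathbf u+\boldsymbol\xi)\le e^{r^2/2}\,F(\mathbf u+\mathbb E\boldsymbol\xi).
$$

*Proof.* Let $g(s)=\mathbb E\,F(\mathbf u+s\boldsymbol\xi)$. Since $\boldsymbol\xi$ is bounded, we may differentiate under the expectation, and (b) gives $g''\le r^2g$. Hence $(\log g)''=g''/g-(g'/g)^2\le r^2$. By Taylor's formula and then (a),

$$
\log g(1)\le\log F(\mathbf u)+\langle\nabla\log F(\mathbf u),\mathbb E\boldsymbol\xi\rangle+\frac{r^2}2\le\log F(\mathbf u+\mathbb E\boldsymbol\xi)+\frac{r^2}2.\qquad\blacksquare
$$

*Proof of Theorem 1.* Equation (1) is linearity of expectation. For (2), the vectors $\boldsymbol\xi_j=(t/R^2)\mathbf W\mathbf x_j$ are independent and have norm at most $t/R$. Put

$$
\mathbf S=\sum_{j\in\mathcal N(i)}(\boldsymbol\xi_j-\mathbb E\boldsymbol\xi_j)=\frac{d\,t}{R^2}\big(\mathbf h_i-\mathbb E[\mathbf h_i]\big).
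$$

Replace each $\boldsymbol\xi_j$ in turn by its mean, applying Lemma 1 conditionally on the others. This gives

$$
\mathbb E\,F(\mathbf S)\le e^{dt^2/(2R^2)}F(\mathbf 0)=e^{dt^2/(2R^2)}.
$$

If $\|\mathbf h_i-\mathbb E[\mathbf h_i]\|\ge t$, then $F(\mathbf S)\ge\frac12e^{dt^2/R^2}$, so Markov's inequality gives (2). Finally, $\|\mathbf W\mathbf x_j\|\le\rho(\mathbf W)\|\mathbf x_j\|\le\rho(\mathbf W)B\sqrt l$, which gives (3). $\blacksquare$

## B Proof of Theorem 2

Let $c=y_i$, $s=|\theta|\sqrt d$ and $\mathbf z\sim N(\mathbf 0,\mathbf I)$. Only the two marginal laws in (4) matter, so we may take

$$
\mathbf x_i=\boldsymbol\mu_c+\mathbf z,\qquad \mathbf h_i=\boldsymbol\nu_c+\theta\mathbf z/s .
$$

Since $\boldsymbol\nu_c-\boldsymbol\nu_k=\theta(\boldsymbol\mu_c-\boldsymbol\mu_k)$, we have $\mathbf h_i-\boldsymbol\nu_k=\theta(\boldsymbol\mu_c+\mathbf z/s-\boldsymbol\mu_k)$ for every $k$. Thus $\mathbf h_i$ receives the same label as the raw feature $\boldsymbol\mu_c+\mathbf z/s$. Define

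$$
M(\mathbf z)=\max_{k\ne c}\frac{2\langle\mathbf z,\boldsymbol\mu_k-\boldsymbol\mu_c\rangle}{\|\boldsymbol\mu_k-\boldsymbol\mu_c\|^2}.
$$

Expanding squared distances shows that $\mathbf x_i$ is misclassified exactly when $M(\mathbf z)\ge1$. Hence $\mathbf h_i$ is misclassified exactly when $M(\mathbf z)\ge s$.

The function $M$ is continuous, and it takes every positive value along the ray through any $\boldsymbol\mu_k-\boldsymbol\mu_c$ with $k\ne c$. For $0<a<b$, the set $\{a<M<b\}$ is therefore open and nonempty, and has positive Gaussian measure. So $\mathbb P(M(\mathbf z)\ge s)$ is strictly decreasing in $s>0$. It is smaller than $\mathbb P(M(\mathbf z)\ge1)$ if and only if $s>1$, that is, $d>1/\theta^2$. $\blacksquare$

## C Proof of Proposition 1

Under either labeling of the sides of $\mathcal P$, one of the two means, say $\boldsymbol\mu_k$, lies on the side that is wrong for node $i$. Given $\deg(i)=d$, all neighbors of $i$ belong to class $k$ with probability at least some $\delta>0$ that does not depend on the means. On that event $\mathbf h_i\sim N(\boldsymbol\mu_k,\mathbf I/d)$, which falls on the wrong side with probability at least $1/2$. The error on $\mathbf h_i$ is therefore at least $\delta/2$.

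The error on $\mathbf x_i$ equals $\mathbb P\big(N(0,1)\ge\|\boldsymbol\mu_1-\boldsymbol\mu_2\|/2\big)$, which tends to $0$ as the means move apart. $\blacksquare$
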